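\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\cal N}}
\newcommand{\Nco}{{\cal N}_{\rm co}}
\newcommand{\cobar}{\overline{\rm co}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newcommand{\prt}[1]{\medskip\noindent{\em #1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Sharp bounds on the n-widths of VC classes, with some applications to
neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can the span of $n$ fixed features approximate a class of VC
dimension $V$, together with its convex hull? Baxter and Bartlett used covering
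numbers to bound the $L_p$ error by $O(n^{-1/(pV)})$, and left open whether
such bounds are tight. We show that for $V\ge2$ and $p\ge 2$ the worst-case
error is $n^{-1/(p(V-1)+2)}$, up to absolute constants. For classes whose growth
function, or dual growth function, is $O(m^\alpha)$ with $\alpha>1$, we find the
exact worst-case order for every finite $p\ge1$: it is $n^{-1/(p\alpha)}$ if
$p\le2$ and $n^{-1/(p(\alpha-1)+2)}$ if $p\ge2$. So the covering bound is
optimal in the first range and can always be improved by a power in the second.
For $p=2$ we also characterize the rate of each individual class: its exponent
is determined by the combinatorial discrepancy of the class. Applied to neural
networks, these results show that node classes can be far from being convex
cores, and give rates for deep networks whose exponent depends only on $p$ and
the input dimension.
\end{abstract}

\section{Introduction}
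Learning with a fixed set of features can only succeed if every possible target
lies close to their span. Baxter and Bartlett \cite{BB} asked which properties
of a function class decide how many features this takes. They showed that, to
within one, the number needed for error $\ep$ is the covering number of a
``convex $\ep$-core'' of the class. Cores are hard to find, so for a network
with hidden nodes drawn from a class $S$ they used the covering numbers of $S$
instead. If the largest set shattered by $S$ has size $V$, this gives error
$O(n^{-1/(pV)})$ in $L_p(P)$ with $n$ features, for any distribution $P$. They
left open whether anything is lost by the substitution, and gave no lower
bounds for these classes.

In this paper we find the true rates. For $p\ge2$ and $V\ge 2$ the exponent $pV$
should be replaced by $p(V-1)+2$, and the resulting bound is tight up to
constants that do not depend on $n$, $p$ or $V$. The covering argument uses only
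the fact that $S$ has $O(m^\alpha)$ restrictions to any $m$ points, with
$\alpha=V$. Under that hypothesis we determine the worst-case order for all
$1\le p<\infty$ and all real $\alpha>1$. The same rates hold if the hypothesis is
made about the dual class, although the covering numbers of $S$ may then be far
larger. Finally, we show that for every infinite VC class the $L_2$ error under
the worst distribution has the same exponent as $\disc(n)/\sqrt n$, where
$\disc$ is the discrepancy function of the class.

One case is not completely settled. When $p<2$ and the VC dimension itself is
prescribed, we find the exponent only for $V\le2$. For larger $V$ we show that
it lies between $p\max(2,V-3)$ and $pV$.

The covering bound is the best earlier result we know for general VC classes. A
bound of the same kind appears in \cite{KMS}. Sharp rates were known for
particular classes: Siegel and Xu \cite{SX} found the $L_2$ rate for half-spaces
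under Lebesgue measure, and Malykhin \cite{Mal25} found the $L_p$ rate, $p>2$, for
thresholds on an interval. That random subspaces can beat natural ones when
$p>2$ was discovered by Kashin \cite{Kashin} for Sobolev classes. Our upper bound
combines a form of this idea \cite{PTJ} with chaining and factorization through
Hilbert space, both familiar in discrepancy theory \cite{Mat,MNT}. For $p<2$,
lower bounds cannot be read off from singular values, since even the Walsh and
trigonometric systems are then well approximated in low dimension
\cite{Mal22,Sinai}. There we build on Malykhin's principle that independent
functions are hard to approximate \cite{Mal24}.

Section \ref{defsec} contains definitions and some known results. In section
\ref{thmsec} we state the main theorems, prove the upper bounds, show that they
are tight, and then turn to individual classes. Section \ref{appsec} deals with
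neural networks.

\section{Preliminary definitions}
\label{defsec}
A {\em class} $S$ is a set of measurable $\{0,1\}$-valued functions on a domain
$\Omega$. As in \cite{BB}, $\cobar(S)$ is the closure of the set of sums
$\sum\lambda_if_i$ with $f_i\in S$ and $\sum|\lambda_i|\le1$. Throughout, $n\ge1$
and $1\le p<\infty$.

\begin{defn}
The {\em Kolmogorov $n$-width} of a subset $K$ of a Banach space $X$ is
$$
d_n(K,X):=\inf_{\dim Q\le n}\ \sup_{f\in K}\ \inf_{q\in Q}\|f-q\|,
$$
where $Q$ runs over linear subspaces of $X$. For a class $S$, put
$$
w_n(S,p):=\sup_P d_n(S,L_p(P)),
$$
where $P$ runs over probability distributions on $\Omega$. Let $W_n(V,p)$ be the
supremum of $w_n(S,p)$ over all classes of VC dimension at most $V$.
\end{defn}
The features may depend on $P$. Distance to a subspace is a seminorm, so $S$ and
$\cobar(S)$ have the same widths. For bounded sets $d_n$ is also equal to the
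convex $n$-width $c_n$ \cite[lemma 2]{BB}. All our results therefore apply to
$c_n(\cobar(S))$.

\begin{defn}
The {\em growth function} $\Pi_S(m)$ is the largest number of distinct
restrictions of $S$ to $m$ points. The {\em dual class} $S^*$ consists of the
functions $f\mapsto f(x)$ on $S$, for $x\in\Omega$. The {\em discrepancy
function} of $S$ is
$$
\disc_S(n):=\max_{m\le n}\ \max_{x_1,\dots,x_m\in\Omega}\
\min_{\sigma\in\{\pm1\}^m}\ \max_{f\in S}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big|.
$$
\end{defn}

Say that $S$ has {\em packing bound} $(A,\alpha)$, where $A\ge1$, if for every
distribution $\nu$ and every $0<\delta\le1$, a subset of $S$ whose pairwise
$L_1(\nu)$ distances exceed $\delta$ has at most $(A/\delta)^\alpha$ elements. A
maximal such subset is a $\delta$-cover. We use the following three results.

\begin{enumerate}
\item[(H)] (Haussler \cite{Haussler}; see also \cite[section 5.3]{Mat}.) A class
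of VC dimension at most $V$, where $V\ge1$, has packing numbers at most
$e(V+1)(2e/\delta)^V$, and hence packing bound $(30,V)$. If $\alpha>1$ and
$\Pi_S(m)\le Bm^\alpha$ for all $m\ge1$, then $S$ has packing bound $(A,\alpha)$
with $A=A(\alpha,B)$.
\item[(M)] (Chazelle and Welzl \cite{CW}, in the form of \cite[section
5.4]{Mat}.) If $\alpha>1$ and $\Pi_{S^*}(m)\le Bm^\alpha$ for all $m\ge1$, then
any even number $m$ of points can be matched in pairs so that each $f\in S$
separates at most $C(\alpha,B)m^{1-1/\alpha}$ of the pairs.
\item[(G)] (Pajor and Tomczak-Jaegermann \cite{PTJ}, in dual form.) Let $T$ be a
linear map from a Euclidean space with unit ball $B_2$ to a Banach space $X$,
and let $g$ be a standard Gaussian vector. Then
$d_n(TB_2,X)\le Cn^{-1/2}(\E\|Tg\|^2)^{1/2}$ with $C$ absolute.
\end{enumerate}

It is enough to prove upper bounds on widths when $S$ and $\Omega$ are finite.
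Indeed, if $\Pi_S$ or $\Pi_{S^*}$ is polynomially bounded then $S$ has finite VC
dimension, so by (H) it has finite subclasses that are arbitrarily fine covers in
$L_p(P)$. A finite subclass cuts $\Omega$ into finitely many atoms, each of which
may be replaced by a point. This increases neither the growth functions nor the
discrepancy.

We identify a finite class with the matrix $M(f,x)=f(x)$, so that $S^*$
corresponds to the transpose. For a matrix $E$, let $\|E\|_p^p$ be the {\em
average} of the numbers $|E_{ij}|^p$, and let $\|E\|_\op$ be the usual spectral
norm. Taking $P$ uniform shows that
\begin{equation}
\label{avg}
\min\big(w_n(S,p),\,w_n(S^*,p)\big)\ \ge\ e_n(M,p):=\inf_{\rank R\le n}\|M-R\|_p .
\end{equation}

\section{Results}
\label{thmsec}
Define
$$
\kappa(p,\alpha):=\begin{cases}p\alpha,&1\le p\le2,\\
p(\alpha-1)+2,&2\le p<\infty.\end{cases}
$$

\begin{thm}
\label{growththm}
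Let $\alpha>1$.
\begin{enumerate}
\item If $\Pi_S(m)\le Bm^\alpha$ for all $m\ge1$, or $\Pi_{S^*}(m)\le Bm^\alpha$
for all $m\ge1$, then for all $n$ and $p$,
$$
w_n(S,p)\le C(\alpha,B)\,n^{-1/\kappa(p,\alpha)}.
$$
\item There are $B,c>0$, depending only on $\alpha$, such that for all $n$ and
$p$ some finite class with $\Pi_S(m)\le Bm^\alpha$ for all $m\ge1$ has
$$
\min\big(w_n(S,p),\,w_n(S^*,p)\big)\ge c\,n^{-1/\kappa(p,\alpha)}.
$$
\end{enumerate}
\end{thm}

\begin{thm}
\label{vcthm}
There are absolute constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item If $V\ge2$ and $p\ge2$, then
$$
c\,n^{-\frac1{p(V-1)+2}}\le W_n(V,p)\le C\,n^{-\frac1{p(V-1)+2}}.
$$
\item If $V\ge1$ and $p\le2$, then $W_n(V,p)\le Cn^{-1/(pV)}$. Moreover
$$
W_n(1,p)\ge cn^{-1/p},\qquad W_n(2,p)\ge c\big(\sqrt n\log(n+1)\big)^{-1/p},
$$
and $W_n(V,p)\ge cn^{-1/(p(V-3))}$ for $V\ge4$.
\item If $p>2$, then $W_n(1,p)$ has order $n^{-1/2}\log(n+1)$, with constants
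depending on $p$.
\end{enumerate}
\end{thm}

The upper bounds for $p>2$ rest on a lemma which places $S$ close to the unit
ball of a Hilbert space of bounded functions.

\begin{lem}
\label{factlem}
Let $S$ and $\Omega$ be finite, and suppose that $S$ or $S^*$ has packing bound
$(A,\alpha)$. For $0<\delta<1$ set
$$
\Gamma:=\sqrt6\,A^{\alpha/2}\sum_{j\ge0:\ 2^j\delta<1}(2^j\delta)^{-(\alpha-1)/2}.
$$
Then for every $P$ and $p$ there are vectors $u_f$ $(f\in S)$ and $v_x$
$(x\in\Omega)$ in a Euclidean space such that, for all $f$ and $x$,
$$
|u_f|^2\le9\Gamma,\qquad|v_x|^2\le9\Gamma,\qquad
\eta_f:=\sum_{y\in\Omega}P(y)\,|f(y)-\ip{u_f}{v_y}|^p\le9\delta .
$$
\end{lem}

\pf{Proof.} We first obtain the bounds on average. Let $\mu_0$ and $\nu_0$ be any
distributions on $S$ and $\Omega$. Let $\mu$ be the average of $\mu_0$ and the
uniform distribution, and let $\nu$ be the average of $\nu_0$, $P$ and the
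uniform distribution.

Put $\delta_j=2^j\delta$. If $\delta_j<1$, form $M_j$ from $M$ by replacing each
row by the nearest element of a $\delta_j$-cover in $L_1(\nu)$ drawn from $S$.
Under the dual hypothesis, do the same with the columns in $L_1(\mu)$. If
$\delta_j\ge1$, put $M_j=0$. In every case $M_j$ is a $0$-$1$ matrix of rank at
most $(A/\delta_j)^\alpha$, and it differs from $M$ on a set of
$\mu\times\nu$-measure at most $\delta_j$.

Regard matrices as integral operators from $L_2(\nu)$ to $L_2(\mu)$. Then
$M_j-M_{j+1}$ has rank at most $2(A/\delta_j)^\alpha$ and Hilbert--Schmidt norm at
most $\sqrt{3\delta_j}$. Its trace norm is therefore at most
$\sqrt6A^{\alpha/2}\delta_j^{-(\alpha-1)/2}$, and so $M_0$ has trace norm at most
$\Gamma$. As $\mu$ and $\nu$ have full support, the singular value decomposition
gives $M_0(f,x)=\ip{u_f}{v_x}$ for all $f$ and $x$, with
$\E_\mu|u_f|^2=\E_\nu|v_x|^2\le\Gamma$. The entries of $M-M_0$ are $0$ or $\pm1$.
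Hence
\begin{equation}
\label{means}
\E_{\mu_0}|u_f|^2\le2\Gamma,\qquad\E_{\nu_0}|v_x|^2\le3\Gamma,\qquad
\E_{\mu_0}\eta_f\le6\delta .
\end{equation}

Now let $Z$ be the set of vectors $z$, indexed by the disjoint union of $S$ and
$\Omega$, for which some system $(u,v)$ satisfies
$$
z_f\ge|u_f|^2/\Gamma+\eta_f/\delta,\qquad z_x\ge|v_x|^2/\Gamma
\qquad\text{for all }f,x.
$$
This set is convex. To see this, combine two systems into
$(\sqrt t\,u_f,\sqrt{1-t}\,u'_f)$ and $(\sqrt t\,v_x,\sqrt{1-t}\,v'_x)$, and use
the convexity of $|\cdot|^p$. By \eqref{means}, for every probability vector
$\lambda$ some $z\in Z$ has $\ip\lambda z\le8$. If $Z$ were disjoint from the
open convex set of vectors with all coordinates below $9$, a separating
hyperplane would give a probability vector $\lambda$ with $\ip\lambda z\ge9$ on
$Z$. So some $z\in Z$ has all coordinates below $9$. \done

\pf{Proof of the upper bounds in theorems \ref{growththm} and \ref{vcthm}}

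\prt{The case $p\ge2$:} By (H), lemma \ref{factlem} applies. Define
$(Tu)(x)=\ip u{v_x}$. Each $(Tg)(x)$ is Gaussian with variance at most $9\Gamma$,
so in $L_p(P)$,
$$
(\E\|Tg\|^2)^{1/2}\le(\E\|Tg\|^p)^{1/p}\le3\sqrt{p\Gamma}.
$$
Every $f\in S$ is within $(9\delta)^{1/p}$ of $3\sqrt\Gamma\,TB_2$. By (G),
\begin{equation}
\label{split}
d_n(S,L_p(P))\le3\delta^{1/p}+C\,\Gamma\sqrt{p/n}.
\end{equation}
For $\alpha>1$ we have $\Gamma\le b_\alpha A^{\alpha/2}\delta^{-(\alpha-1)/2}$,
where $b_\alpha=\sqrt6/(1-2^{-(\alpha-1)/2})$. Write $\kappa=\kappa(p,\alpha)$
and choose $\delta=(pA^\alpha/n)^{p/\kappa}$. This gives
$$
d_n(S,L_p(P))\le(3+Cb_\alpha)\,(pA^\alpha/n)^{1/\kappa},
$$
which is trivially true as well when $\delta\ge1$. Here
$A^{\alpha/\kappa}\le\sqrt A$. Also $b_\alpha$ and $p^{1/\kappa}$ are bounded in
terms of $\alpha$, and by absolute constants if $\alpha\ge2$. This proves the
upper bounds for $\alpha>1$ and for $V\ge2$. If $V=1$ then
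$\Gamma\le C\log(2/\delta)$, and we take $\delta=(n+1)^{-p/2}$ in \eqref{split}.

\prt{The case $p\le2$:} If $S$ has packing bound $(A,\alpha)$, we use an
$L_1(P)$-cover of radius $An^{-1/\alpha}$ as the set of features. This is the
argument of \cite{BB}.

There remains the dual hypothesis. Suppose first that $P$ is uniform on a
multiset $X_0$ of $n2^k$ points, and treat repeated points as distinct. Given
$X_i$, match its points using (M), and keep one point from each pair to form
$X_{i+1}$. Sending each point to the survivor of its pair, $k$ times over,
defines a map $\pi\colon X_0\to X_k$. Each point of $X_i$ represents a fraction
$1/|X_i|$ of $X_0$. So for every $f\in S$, the fraction of $X_0$ on which
$f\ne f\circ\pi$ is at most
$$
\sum_{i<k}C|X_i|^{-1/\alpha}\le C'n^{-1/\alpha}.
$$
The functions $f\circ\pi$ lie in a space of dimension $|X_k|=n$. Averaging over
the copies of each point turns them into $[0,1]$-valued functions on $\Omega$,
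without increasing the dimension or the $L_p$ error. (At a point with no copies
we use the value $0$.) Any $P$ is a limit of such distributions as $k\to\infty$.
The errors are pointwise at most $1$, so the bound passes to the limit. \done

The lower bound in part 3 of theorem \ref{vcthm} is known. Malykhin \cite{Mal25}
proved that $\{h:\int_0^1|h'|\le1\}$ has width of order $n^{-1/2}\log n$ in
$L_p[0,1]$ for $p>2$. Up to additive constants, this set lies in $\cobar(S)$ for
the class of thresholds, which has VC dimension $1$. The other lower bounds are
proved in the next two subsections.

\subsection{The upper bounds are tight for $p\ge2$}
The following lemma is a duality argument of the kind used for widths of
octahedra \cite{Gluskin} and for approximate rank \cite{Krause}. We write $J$ for
the all-ones matrix.

\begin{lem}
\label{speclem}
Let $M$ be an $N\times N$ matrix of zeros and ones with average entry
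$\delta\in(0,1/2]$, and suppose $\|M-\delta J\|_\op\le K\sqrt{\delta N}$. If
$p\ge2$ and $n<N\delta^{1-2/p}/(64K^2)$, then $e_n(M,p)\ge\delta^{1/p}/8$.
\end{lem}

\pf{Proof.} Put $H=M-\delta J$, let $1/p+1/p'=1$, and use the inner product that
goes with $\|\cdot\|_2$. Then $\ip MH=\delta(1-\delta)\ge\delta/2$ and
$\|H\|_{p'}\le2\delta^{1/p'}$. Suppose $\rank R\le n$ and
$\|M-R\|_p\le\delta^{1/p}/8$. By H\"older's inequality $\ip RH\ge\delta/4$. Also
$\|R\|_2\le\sqrt\delta+\delta^{1/p}/8\le2\delta^{1/p}$. The singular values of $R$
sum to at most $\sqrt n\,N\|R\|_2$, so
$$
\delta/4\le\ip RH\le N^{-2}\cdot\sqrt n\,N\|R\|_2\cdot\|H\|_\op
\le2K\delta^{1/p}\sqrt{\delta n/N}.
$$
This contradicts the assumption on $n$. \done

\pf{Proof of the lower bound in theorem \ref{vcthm}, part 1.} We use the class of
hyperplanes in the projective space of dimension $V$ over a field of prime order
$q$, which was used for sign-rank in \cite{AMY}. Any $V+1$ points of a hyperplane
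are linearly dependent. One of them then lies in every hyperplane containing the
others, so the VC dimension is at most $V$.

The incidence matrix $M$ has order $N=qk+1\ge q^V$, where $k=(q^V-1)/(q-1)$ is
its row and column sum. Thus $\delta=k/N$ lies between $1/(2q)$ and $1/2$. Since
$MM^T=q^{V-1}I+(k-q^{V-1})J$, we have
$\|M-\delta J\|_\op=q^{(V-1)/2}\le\sqrt{\delta N}$.

Let $\kappa=\kappa(p,V)\ge4$ and $t=(128n)^{p/\kappa}$, and choose a prime
$q\in(t,2t]$. Then $N\delta^{1-2/p}\ge q^{\kappa/p}/2>64n$. Lemma \ref{speclem} and
\eqref{avg} give
$$
W_n(V,p)\ge(4t)^{-1/p}/8\ge n^{-1/\kappa}/64 .
$$
\done

For general $\alpha$ we use random classes. Let ${\cal M}(N,\theta)$ denote a
matrix with $N$ rows and $N^3$ columns, whose entries are independent and equal
to $1$ with probability $\theta$, and to $0$ otherwise. The second part of the
next lemma is a variant of counts made in \cite{ABC,AMY}.

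\begin{lem}
\label{randlem}
Let $S$ be the class of rows of ${\cal M}(N,\theta)$, where $N\ge2$ and
$\theta=N^{-1/\alpha}$.
\begin{enumerate}
\item If $\alpha>1$, then with probability at least $1-2/N$ we have
$\Pi_S(m)\le B(\alpha)m^\alpha$ for all $m\ge1$.
\item If $\alpha=V-3$ for an integer $V\ge4$, then with probability at least
$1-\theta^4$ the VC dimension of $S$ is at most $V$.
\end{enumerate}
\end{lem}

\pf{Proof}

\prt{Part 1:} If $\theta m\ge1$ then $|S|\le N\le m^\alpha$, so assume
$\theta m<1$. Let $s=\lfloor\alpha\rfloor+1$ and $\gamma=s-\alpha>0$, and fix $m$
columns. At most $sm^\alpha$ patterns on these columns have fewer than $s$ ones.
A given row has $s$ or more ones there with probability at most $(\theta m)^s$.

Let $T=\lceil Km^\alpha\rceil$, where
$K=\max(e^2,\,4\alpha/(\alpha-1),\,4\alpha/\gamma)$. Since
$N(\theta m)^\alpha=m^\alpha$, the probability that $T$ rows have $s$ or more ones
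is at most
$$
\Big(\frac{eN(\theta m)^s}{T}\Big)^T\le
\exp\Big(-Km^\alpha\Big(1+\gamma\log\frac1{\theta m}\Big)\Big)\le N^{-4m}.
$$
The last step uses $\log N=\alpha\log m+\alpha\log(1/(\theta m))$ and
$m\log m\le m^\alpha/(\alpha-1)$. Summing over the at most $N^{3m}$ choices of
columns, and over $m$, gives at most $2/N$. Outside this event
$\Pi_S(m)\le(s+K)m^\alpha$ for all $m$.

\prt{Part 2:} Let $s=V+1$. If $s$ columns are shattered, then the subsets of them
of size at least $s-3$ are cut out by distinct rows. This involves
$a=\sum_{i\le3}\binom si$ rows and $b=\sum_{i\le3}(s-i)\binom si$ entries equal to
$1$. As $N=\theta^{-(s-4)}$, the probability is at most
$N^{3s+a}\theta^b=\theta^{\,b-(s-4)(3s+a)}$. The exponent equals
$4+s(s^2-15s+86)/6$, which exceeds $4$. \done

\pf{Proof of theorem \ref{growththm}, part 2, for $p\ge2$.} Let
$\kappa=\kappa(p,\alpha)$ and $N=\lceil(Ln)^{p\alpha/\kappa}\rceil$, where $L$ is a
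large constant depending on $\alpha$. Note that $N\ge L$. Let
$\theta=N^{-1/\alpha}$, and let $M$ consist of the first $N$ columns of
${\cal M}(N,\theta)$.

By Seginer's theorem \cite{Seginer}, the expected spectral norm of a matrix with
independent, identically distributed, mean zero entries is at most a constant
times the expected largest Euclidean norm of a row or column. Since
$\theta N\ge\log N$, Chernoff's and Markov's inequalities then show that
$\|M-\theta J\|_\op\le K_0\sqrt{\theta N}$ with probability at least $3/4$, where
$K_0$ is absolute. Fix $M$ for which both this and the conclusion of lemma
\ref{randlem}, part 1, hold.

The average entry $\delta$ satisfies
$|\delta-\theta|\le\|M-\theta J\|_\op/N\le\theta/2$. Hence
$\|M-\delta J\|_\op\le3K_0\sqrt{\delta N}$ and
$N\delta^{1-2/p}\ge N^{\kappa/(p\alpha)}/2\ge Ln/2$. For large $L$, lemma
\ref{speclem} gives $e_n(M,p)\ge(\theta/2)^{1/p}/8\ge c(\alpha)n^{-1/\kappa}$, and
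we apply \eqref{avg}. \done

\subsection{Tightness for $p\le2$}
When $p<2$ an approximation may make a few very large errors, and the proof of
lemma \ref{speclem} breaks down. We treat all $p\in[1,2]$ together by working with
Huber's loss,
$$
\varphi(t):=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|\ge1.\end{cases}
$$
It is convex, differentiable and $1$-Lipschitz, and $\varphi(t)\le|t|^p$.

Lower bounds for exactly independent functions are given in \cite{Mal24,MR}. We
cannot use such functions, because $N$ of them have VC dimension of order
$\log N$. The next lemma shows that for sparse functions $N^3$ sample points are
enough, and by lemma \ref{randlem} this keeps the growth function small.

\begin{lem}
\label{rigidlem}
There is an absolute constant $N_0$ such that, if $N\ge N_0$ and
$1/N\le\theta\le1/200$, then with probability at least $3/4$ the matrix
$M={\cal M}(N,\theta)$ satisfies
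$$
e_n(M,p)\ge(\theta/128)^{1/p}\qquad\text{for all }n\le N/10\text{ and }1\le p\le2.
$$
\end{lem}

\pf{Proof.} Call a subspace $Q\subset\R^N$ {\em admissible} if it contains the
all-ones vector and has dimension at most $N/8$. For such a subspace put
$$
g(\xi)=g_Q(\xi):=\min_{q\in Q}\sum_{j=1}^N\varphi(\xi_j-q_j).
$$
Then $g(0)=0$ and $g$ is $1$-Lipschitz in $\ell_1$. The idea is that changing a
random zero of a sparse vector to a one raises $g$ by a constant on average.

\prt{Step 1: one coordinate.} Let $\xi\in\{0,1\}^N$ have $k\le N/48$ ones. Let
$r=\xi-q$ be an optimal residual and put $z_j=\varphi'(r_j)$. By optimality $z$ is
orthogonal to $Q$, and in particular $\sum_jz_j=0$. Define
$$
D_j(t):=\varphi(r_j+t)-\varphi(r_j)-z_jt\ge0 .
$$
If ${\bf e}_i$ is the $i$th unit vector, then
\begin{equation}
\label{incr}
g(\xi+{\bf e}_i)-g(\xi)=z_i+\Delta_i,\qquad
\Delta_i:=\min_{y\in{\bf e}_i+Q}\sum_jD_j(y_j)\ge0 .
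\end{equation}
Let $I=\{j:|r_j|\le1/2\}$. Since $g(\xi)\le k$ and $\varphi(1/2)=1/8$, we have
$|I|\ge N-8k$. For $j\in I$ we have $D_j(t)=t^2/2$ when $|t|\le1/2$, and
$D_j(t)\ge1/8$ otherwise.

Suppose $i\in I$ and $\Delta_i<1/8$. Then the minimizing $y$ has
$\sum_{j\in I}y_j^2<1/4$. So in $\R^I$, the orthogonal projection of ${\bf e}_i$ onto
the restriction of $Q$ has squared length greater than $3/4$. These squared
lengths, over all $i\in I$, sum to at most $\dim Q\le N/8$. There are therefore at
most $N/6$ such $i$.

Now sum \eqref{incr} over all $i$, and discard the $k$ terms with $\xi_i=1$, each
of which is at most $1$. We get
$$
\sum_{i:\,\xi_i=0}\big(g(\xi+{\bf e}_i)-g(\xi)\big)\ge
\frac{N-8k-N/6}{8}-k\ge\frac N{16}.
$$

\prt{Step 2: one column.} By step 1 and induction, the average of $g$ over all
vectors with exactly $k$ ones is at least $k/16$, for $k\le N/48$. Let $\xi$ be a
column of $M$ and let $k$ be its number of ones. Then $\E k=\theta N\ge1$ and
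$\E k^2\le2(\theta N)^2$. Consequently
$$
\E g(\xi)\ge\frac1{16}\Big(\E k-\frac{48}N\E k^2\Big)\ge\frac{\theta N}{32},
\qquad\E g(\xi)^2\le2(\theta N)^2 .
$$

\prt{Step 3: all subspaces.} The average of $m$ independent copies of a variable
$Y\ge0$ falls below $\E Y-t$ with probability at most $\exp(-mt^2/(2\E Y^2))$.
This is Chernoff's method with $e^{-s}\le1-s+s^2/2$ for $s\ge0$. So for a fixed
admissible $Q$, the average of $g_Q$ over the columns of $M$ is at least
$\theta N/64$, except with probability $\exp(-2^{-14}N^3)$.

Choose at most $(2N^5+1)^{N^2}$ admissible subspaces so that the projection
matrix of every admissible $Q$ is entrywise within $N^{-5}$ of that of a chosen
$Q'$. For large $N$, with probability at least $3/4$ the lower bound holds for
all the chosen subspaces.

For $\xi\in\{0,1\}^N$ an optimal $q\in Q$ has $\ell_1$ norm at most $3N$. Its
projection onto $Q'$ differs from it by at most $\sqrt N\cdot N^{-4}\cdot3N$ in
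$\ell_1$, and this is at most $1/128$. Thus
$g_{Q'}(\xi)\le g_Q(\xi)+\theta N/128$. It follows that for {\em every} admissible
$Q$ the column average of $g_Q$ is at least $\theta N/128$.

The columns of a matrix $R$ of rank at most $N/10$ lie in an admissible subspace.
Since $\varphi(t)\le|t|^p$, we conclude that $\|M-R\|_p^p\ge\theta/128$. \done

\pf{Proof of theorem \ref{growththm}, part 2, for $p\le2$.} Let
$L=\max(N_0,200)$, $N=\lceil L^\alpha n\rceil$ and $\theta=N^{-1/\alpha}$. Then
$1/N\le\theta\le1/200$ and $\theta\ge n^{-1/\alpha}/(2L)$. With positive
probability the conclusions of lemma \ref{rigidlem} and of lemma \ref{randlem},
part 1, both hold. In that case $e_n(M,p)\ge n^{-1/(p\alpha)}/(256L)$, and we
apply \eqref{avg}. \done

\pf{Proof of the lower bounds in theorem \ref{vcthm}, part 2}

\prt{The case $V\ge4$:} Repeat the last proof with $\alpha=V-3$, using part 2 of
lemma \ref{randlem}.

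\prt{The case $V=1$:} Take the singletons of a $2n$-point set with the uniform
distribution. Given an $n$-dimensional subspace of $\R^{2n}$, some unit
coordinate vector is at distance at least $1/\sqrt2$ from it in $\ell_2$, and
hence in $\ell_p$. The width is thus at least $(2n)^{-1/p}/\sqrt2$.

\prt{The case $V=2$:} Take a projective plane of prime order with $N$ points and
$k$ points on each line. Here $k$ is of order $\sqrt N$. We choose $N$ of order
$n$, with $N\ge8n$ and $N$ larger than a suitable constant. As in \cite{AMY}, form
$M$ by keeping each incidence independently with probability $1/2$. Two points
lie together in at most one row, so no three are shattered.

Let $h=c_0kN/\log N$ for a small constant $c_0$. Suppose that $\rank R\le n$ and
that $E=M-R$ satisfies $\sum_{i,j}\varphi(E_{ij})\le h$. Let $Z_{ij}$ be an integer
nearest to $E_{ij}$ if $|E_{ij}|>1$, and $0$ otherwise. Then $\sum|Z_{ij}|\le3h$,
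and $M-Z$ is within Frobenius distance $\sqrt{2h}$ of $R$.

By \cite{GS}, every real matrix with at least $2n$ columns has $2n$ columns such
that projection onto their span has Frobenius error at most $\sqrt2$ times that
of the best rank $n$ approximation. For a set $I$ of $2n$ columns, let $F_{Z,I}$
be this error for the matrix $M-Z$. We have shown that $F_{Z,I}\le2\sqrt h$ for
one of at most $2^N(2N^2+1)^{3h}$ pairs $(Z,I)$.

Now fix such a pair and condition on the columns of $M$ in $I$. Let $b_j$ be the
squared distance from ${\bf e}_j$ to the span of those columns of $M-Z$. Then
$0\le b_j\le1$ and $\sum b_j\ge N-2n$. Each remaining incidence in row $j$
contributes variance $b_j/4$, so
$$
\E F_{Z,I}^2\ge\tfrac14\big(k(N-2n)-2nk\big)\ge kN/8 .
$$
Moreover $F_{Z,I}$ is a convex $1$-Lipschitz function of the remaining coin
tosses. By Talagrand's inequality \cite{Talagrand}, such a function is further
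than $t$ from its median with probability at most $4e^{-t^2/4}$. The median is
therefore at least $\sqrt{kN/8}-O(1)$, and $F_{Z,I}\le\sqrt{kN}/4$ has probability
at most $e^{-c_1kN}$, with $c_1>0$ absolute.

For small $c_0$ and large $N$, a union bound shows that some $M$ admits no such
$R$. For that matrix $e_n(M,p)^p\ge h/N^2\ge c/(\sqrt n\log(n+1))$. \done

\subsection{The rate of an individual class}
The preceding theorems describe the worst class with a given growth function. A
particular class may do much better. For $p=2$ we can say exactly when it does.
Discrepancy is known to be bounded below by determinants \cite{LSV} and above by
factorization norms \cite{MNT}, and we relate both quantities to the widths.

\begin{thm}
\label{discthm}
Let $S$ have finite VC dimension $V\ge1$, and write $w_n=w_n(S,2)$. Then
\begin{enumerate}
\item $w_{2n}\le6\disc_S(n)/\sqrt n$;
\item $\disc_S(n)\le C\sqrt{V\log(n+1)}\,\big(1+\sum_{j\ge0:\,2^j<n}2^{j/2}w_{2^j}\big)$,
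with $C$ absolute;
\item if $S$ is infinite, then
$$
\limsup_{n\to\infty}\frac{\log w_n}{\log n}=
\limsup_{n\to\infty}\frac{\log\disc_S(n)}{\log n}-\frac12 .
$$
\end{enumerate}
\end{thm}

\pf{Proof}

\prt{Part 1:} We may take $S$ and $\Omega$ finite. Let $D=\disc_S(n)$, fix a
distribution $\mu$ on $S$, and let $\rho=d_n(S^*,L_2(\mu))$. If $\rho>0$, choose
columns $a_1,\dots,a_n$ of $M$ in turn, each at distance at least $\rho$ from the
span of the earlier ones. They generate a lattice $\Lambda$ of determinant at
least $\rho^n$.

Every subset of the $a_i$ has a signed sum of norm at most $D$. Hence every point
of $\frac12\Lambda$ is within $D/2$ of $\Lambda$. The covering radius $r$ of
$\Lambda$ in its span thus satisfies $r\le r/2+D/2$, so $r\le D$. Comparing volumes
gives $\rho^n\le(2\pi e/n)^{n/2}D^n$, that is, $\rho^2\le\tau:=2\pi eD^2/n$.

Fix $P$. We have found a matrix of rank at most $n$ within $\sqrt\tau$ of $M$ in
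$L_2(\mu\times P)$. The orthogonal projection $T$ of $L_2(P)$ onto its row space
satisfies $\E_\mu\ip f{(I-T)f}\le\tau$. Apply the minimax theorem to the
distributions $\mu$ and to the self-adjoint operators with $0\le T\le I$ and trace
at most $n$. It gives a single such $T$ with $\ip f{(I-T)f}\le\tau$ for all
$f\in S$. The eigenvectors of $T$ with eigenvalue above $1/2$ span a space of
dimension at most $2n$, and every $f$ is within $\sqrt{2\tau}\le6D/\sqrt n$ of it.

\prt{Part 2:} Let $M$ be the matrix of distinct restrictions of $S$ to at most $n$
points. By Sauer's lemma it has at most $(n+1)^V$ rows. The norm $\gamma_2(M)$ is
the largest trace norm of $M$ as an operator from $L_2(\nu)$ to $L_2(\mu)$, over all
distributions $\mu$ and $\nu$. A matrix with $m$ rows has discrepancy at most
$C\gamma_2(M)\sqrt{\log2m}$; see \cite{MNT} for both facts.

For any $\mu$ and $\nu$, the singular values satisfy $s_1\le1$ and
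$\sum_{i>m}s_i^2\le w_m^2$. So $\sum_{m<i\le2m}s_i\le\sqrt m\,w_m$. At most $n$ of
them are non-zero, and we sum over $m=2^j<n$.

\prt{Part 3:} Call the two upper limits $\omega$ and $\beta$. Part 1 gives
$\omega\le\beta-1/2$, and part 2 gives $\beta\le\max(0,\omega+1/2)$. It remains to
show that $\omega\ge-1/2$.

A space of dimension $m$ contains at most $2^m$ functions with values in
$\{0,1\}$. So an infinite class has a non-singular $n\times n$ submatrix for every
$n$, and its determinant has modulus at least $1$. Its ordinary singular values
satisfy $\sum_{i>m}s_i^2\le n^2w_m^2$. If $w_m=O(m^{-t})$ with $t>1/2$, then
$s_i\le Cn\,i^{-t-1/2}$ with $C$ independent of $n$. The determinant is then at most
$(Cn)^n(n!)^{-t-1/2}$, which tends to zero. This is a contradiction. \done

The factor $\sqrt{\log(n+1)}$ in part 2 is needed. There are classes with
$\Pi_{S^*}(m)=O(m^2)$ and discrepancy of order $n^{1/4}\sqrt{\log n}$ \cite{ARS},
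whereas theorem \ref{growththm} shows that their widths are $O(n^{-1/4})$.

\section{Neural network applications}
\label{appsec}
The networks with hidden nodes in $S$, and output weights of total absolute value
at most $1$, have closure $K=\cobar(S)$. Let $\N(\ep,S)$ be the covering number of
$S$ in $L_p(P)$. Let $\Nco(\ep,K)$ be the least covering number of a set $U$ with
$\cobar(U)\supseteq K$. The class $S$ is a {\em convex $\ep$-core} of $K$ if these
two numbers agree. By \cite[theorem 1]{BB}, $c_n(K)<\ep$ implies
$\Nco(\ep,K)\le n+1$. So under either hypothesis of theorem \ref{growththm},
\begin{equation}
\label{core}
\Nco(\ep,K)=O\big(\ep^{-\kappa(p,\alpha)}\big).
\end{equation}

\subsection{Linear threshold nodes}
Half-spaces in $\R^d$ have growth function $O(m^d)$. For $d\ge2$ and any input
distribution, theorem \ref{growththm} gives $c_n(K)=O(n^{-1/\kappa(p,d)})$.

Now let $P$ be uniform on $[0,1]^d$. Consider the sets
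$\{x_d\le h(x_1,\dots,x_{d-1})\}$, where $h$ takes values in $[0,1]$ on the unit
cube. The $p$th power of the distance between two of them is $\|h-h'\|_{L_1}$. If
$h$ ranges over an open subset of a $k$-dimensional linear space, a volume
comparison shows that $\N(\ep,S)\ge c\ep^{-pk}$. For half-spaces $k=d$, and so for
$p>2$,
$$
\frac{\N(\ep,S)}{\Nco(\ep,K)}\ge c\,\ep^{-(p-2)} .
$$
Baxter and Bartlett hoped to show that node classes are convex $\ep$-cores. For
linear threshold nodes this is false whenever $p>2$ and $\ep$ is small.

\subsection{Deep networks}
Fix a finite architecture with $d\ge2$ inputs and piecewise polynomial activation
functions, each with finitely many pieces. Let $S$ consist of the sets
$\{x:F(x)>t\}$, as the parameters of the network $F$ and the threshold $t$ vary.
Each is defined by a bounded number of polynomial inequalities of bounded degree.
Since $m$ such polynomials have $O(m^d)$ sign patterns on $\R^d$ \cite{PR}, we have
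$\Pi_{S^*}(m)=O(m^d)$.

A network with values in $[0,1]$ equals $\int_0^1{\bf 1}[F>t]\,dt$, and so lies in
$K=\cobar(S)$. Thus for every input distribution, some $n$ features approximate all
convex combinations of these networks with error
$$
O\big(n^{-1/\kappa(p,d)}\big).
$$
The depth and the number of parameters affect only the constant.

The same holds for polynomial threshold nodes of any fixed degree. For these, $k$
in the previous subsection can be as large as we please. By \eqref{core}, for every
$p\ge1$ the ratio $\N(\ep,S)/\Nco(\ep,K)$ can exceed any given power of $1/\ep$.

\subsection{Real-valued nodes}
Let $G$ be a set of $[0,1]$-valued functions of pseudo-dimension $V$, which means
that the subgraphs $\{(x,t):t<g(x)\}$ have VC dimension $V$. Approximate the
subgraphs with respect to the product of $P$ and Lebesgue measure on $[0,1]$, and
then integrate out $t$. This map is linear and does not increase $L_p$ norms. So
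for $V\ge2$ and $p\ge2$,
$$
c_n(\cobar(G))\le C\,n^{-1/(p(V-1)+2)}
$$
with $C$ absolute. By theorem \ref{vcthm} this cannot be improved.

\subsection{Axis-parallel boxes}
Boxes in $\R^d$ are the nodes of decision tree ensembles. Both of their growth
functions have order at least $m^d$, so in $L_2$ theorem \ref{growththm} gives
only $O(n^{-1/(2d)})$. But their discrepancy is $O((\log n)^{d-1/2})$
\cite{Nikolov}. For every input distribution, theorem \ref{discthm} then gives
$$
c_n(K)=O\big(n^{-1/2}(\log n)^{d-1/2}\big),
$$
a rate of the kind familiar from hyperbolic cross approximation. By part 3 of
that theorem, small discrepancy is the only way this can happen. An infinite VC
class has $w_n(S,2)\le n^{-1/2+o(1)}$ if and only if its discrepancy is
$n^{o(1)}$, and no infinite VC class has a better exponent.

\begin{thebibliography}{99}
\bibitem{AMY} N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension.
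{\em COLT}, 2016.
\bibitem{ARS} N. Alon, L. R\'onyai and T. Szab\'o. Norm-graphs: variations and
applications. {\em J. Combin. Theory Ser. B} 76, 1999.
\bibitem{ABC} M. Anthony, G. Brightwell and C. Cooper. The Vapnik--Chervonenkis
dimension of a random graph. {\em Discrete Math.} 138, 1995.
\bibitem{BB} J. Baxter and P. Bartlett. A result relating convex n-widths to
covering numbers with some applications to neural networks. arXiv:2512.04912.
\bibitem{CW} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of
finite VC-dimension. {\em Discrete Comput. Geom.} 4, 1989.
\bibitem{Gluskin} E. D. Gluskin. On some finite-dimensional problems of the theory
of widths. {\em Vestn. Leningrad. Univ.} 13, 1981.
\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix
reconstruction. {\em SODA}, 2012.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean
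$n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J. Combin. Theory
Ser. A} 69, 1995.
\bibitem{KMS} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough:
probabilistic variants of dimensional and margin complexity. {\em COLT}, 2020.
\bibitem{Kashin} B. S. Kashin. Diameters of some finite-dimensional sets and
classes of smooth functions. {\em Math. USSR-Izv.} 11, 1977.
\bibitem{Krause} M. Krause. Geometric arguments yield better bounds for threshold
circuits and distributed computing. {\em Theoret. Comput. Sci.} 156, 1996.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of
set-systems and matrices. {\em European J. Combin.} 7, 1986.
\bibitem{Mal22} Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation.
{\em J. Complexity} 72, 2022.
\bibitem{Mal24} Yu. Malykhin. Widths and rigidity. arXiv:2205.03453.
\bibitem{Mal25} Yu. Malykhin. Kolmogorov widths of the class $W^1_1$.
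arXiv:2502.06716.
\bibitem{MR} Yu. Malykhin and K. Ryutin. Widths and rigidity of unconditional sets
and random vectors. arXiv:2404.10098.
\bibitem{Mat} J. Matou\v sek. {\em Geometric Discrepancy}. Springer, 1999.
\bibitem{MNT} J. Matou\v sek, A. Nikolov and K. Talwar. Factorization norms and
hereditary discrepancy. {\em Int. Math. Res. Not.}, 2020.
\bibitem{Nikolov} A. Nikolov. Tighter bounds for the discrepancy of boxes and
polytopes. {\em Mathematika} 63, 2017.
\bibitem{PTJ} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension
of finite-dimensional Banach spaces. {\em Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of
polynomials. {\em C. R. Acad. Sci. Paris} 316, 1993.
\bibitem{Seginer} Y. Seginer. The expected norm of random matrices. {\em Combin.
Probab. Comput.} 9, 2000.
\bibitem{SX} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates,
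metric entropy, and $n$-widths of shallow neural networks. {\em Found. Comput.
Math.} 24, 2024.
\bibitem{Sinai} A. Sinai. Nonrigidity of the trigonometric system in $L_p$ for
$1\le p<2$. arXiv:2608.12170.
\bibitem{Talagrand} M. Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. {\em Publ. Math. IH\'ES} 81, 1995.
\end{thebibliography}
\end{document}
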